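\documentclass[times,sort&compress,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\nvert}{\,\vert\,}
\newcommand{\rd}{{\rm d}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds on the number of shape parameters governing the null limit laws of \texorpdfstring{$U$}{U}-statistics with estimated location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Goodness-of-fit tests are often based on $U$-statistics of probability integral transforms computed with estimated parameters. Location and scale can be made to disappear from their null limit laws. This paper determines how many shape parameters can disappear as well, the limit laws being considered jointly over all smooth kernels. The data are univariate, the density is positive on an interval, the model is differentiable in quadratic mean, and location and scale are among the estimated parameters. For any regular asymptotically linear estimator, the limit laws are shown to determine an analytic density with unbounded support up to location, scale and finitely many possibilities. A continuous index for the limit laws of such a family with $k$ shape parameters therefore needs $k$ coordinates. It needs at least $k-1$ for analytic densities with arbitrary support and, when the estimator is efficient, at least $\lfloor k/2\rfloor$ without analyticity. All three bounds are attained, the last one by spline families whose coefficients have no effect on the limit laws.
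\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

David and Johnson \cite{DJ} observed that the probability integral transforms of a sample have a parameter-free distribution when location and scale are estimated equivariantly. This is why one table of critical values suffices for a test of normality; see, e.g., \cite{Stephens}. The effect of estimation on general statistics was described by Darling \cite{Darling} and Durbin \cite{Durbin} for the empirical process, and by Randles \cite{Randles} and Pierce \cite{Pierce} for $U$-statistics and related quantities. Desgagn\'e, Genest and Ouimet \cite{DGO} extended the latter theory to multivariate kernels and local alternatives. Their formulas show how the limit depends on the estimator and on the subset of parameters that are estimated.

Shape parameters behave differently. For the exponential power distribution, the covariance matrices found in \cite{DGO} are free of location and scale, but they involve the exponent under both maximum likelihood and the method of moments. Similar dependence occurs for the three-parameter Weibull distribution \cite{LS} and for many of the families in \cite{DO}. It is handled by resampling, or by computing critical values on a grid of shapes \cite{HMS}. The classical exceptions come from invariance \cite{Darling,MM}, and the general remedies either transform the statistic \cite{Khmaladze} or estimate from half of the sample \cite{Durbin76}. It does not seem to have been determined how much of this dependence is unavoidable. There is considerable freedom, because the influence function of the estimator can be chosen anew for each shape and further parameters can be estimated.

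This paper settles the question for univariate families with estimated location and scale, when the limit laws are considered jointly over all smooth kernels. The model is assumed to be differentiable in quadratic mean, with a density that is positive on an interval, and the estimator to be regular and asymptotically linear. Three regimes arise.
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item Only finitely many analytic shapes with unbounded support can share the same null limit laws, even if the model and the estimator change from one shape to the next.
\item Among analytic shapes with arbitrary support, at most one parameter can disappear.
\item Without analyticity, at most $(p-1)/2$ shape parameters can disappear when $p$ parameters are estimated efficiently.
\end{enumerate}
The bounds in (ii) and (iii) are attained, the latter after rounding down, and the number of shapes in (i) can grow exponentially with $p$. In particular, there are regular families in which about half of the shape parameters have no effect on the limit laws. These parameters can be arbitrarily numerous, whereas a Lie group acting transitively and faithfully on an interval has dimension at most three \cite{Lie}.

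The proofs rest on two observations. The limit laws confine the scores to a finite-dimensional space of functions, and the integrated location and scale scores satisfy a Wronskian identity. The competing shapes are thus points of an algebraic variety, which can be studied through its complex points. The compactness argument used for (i) and (ii) is in the spirit of the finiteness theorems for rational functions with prescribed critical points \cite{EH,Goldberg}.

Sections~\ref{sec:2} and~\ref{sec:3} set out the framework, and Section~\ref{sec:4} contains the main results. Section~\ref{sec:5} applies them to the asymmetric power distribution and constructs the extremal families. Their limitations are discussed in Section~\ref{sec:6}. The proofs are collected in Section~\ref{sec:7}, and the two algebraic lemmas on which they depend are established in \ref{app:A}.

\section{Statement of the problem and notation}\label{sec:2}

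Let $X_1,\ldots,X_n$ be independent and identically distributed real random variables, and consider the hypothesis
\[
\mathcal{H}_0 : X_1,\ldots,X_n\sim F(\cdot\nvert\bb{\theta}_0).
\]
The vector $\bb{\theta}$ ranges over an open set $\Theta\subseteq\R^p$ and lists the parameters that are estimated. Known parameters are treated as part of the model. Throughout, $\bb{\theta}=(\mu,\sigma,\bb{\kappa})$ and $F(x\nvert\bb{\theta})=G_{\bb{\kappa}}\{(x-\mu)/\sigma\}$, where $\bb{\kappa}$ may be empty. The density is denoted by $f(\cdot\nvert\bb{\theta})$, and $F_0$, $f_0$ refer to $\bb{\theta}_0$.

A kernel is a symmetric, continuously differentiable map $\bb{h}:[0,1]^\nu\to\R^d$ whose integral is zero. It defines the $U$-statistic
\[
\bb{U}_n(\bb{\theta})=\binom{n}{\nu}^{-1}\sum_{i_1<\cdots<i_\nu}\bb{h}\{F(X_{i_1}\nvert\bb{\theta}),\ldots,F(X_{i_\nu}\nvert\bb{\theta})\}.
\]
The integral of $\bb{h}(u,\cdot)$ over its last $\nu-1$ arguments is written $\bb{h}^{(1)}(u)$. The space of square-integrable functions on $(0,1)$ with integral zero is $L_0^2$, and its inner product is $\langle\cdot,\cdot\rangle$.

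The shape of a distribution is formalized by its \emph{type}, i.e., its class modulo increasing affine transformations. Only densities that are positive and continuous on an open interval, and zero elsewhere, are considered. A type is \emph{analytic} if its densities are real-analytic on that interval. Two types with supports unbounded above have \emph{the same right tail} if they have representatives whose distribution functions agree on a half-line $(x_0,\infty)$. The problem is to find how many types can lead to the same limit laws for $\sqrt n\,\bb{U}_n(\hat{\bb{\theta}}_n)$.

Each type has one representative with median $0$ and density $1$ at the median. If $Q$ is its quantile function, set
\begin{equation}\label{eq:pair}
g=1/Q',\quad v=Q/Q'.
\end{equation}
The pair $(g,v)$ determines the type, because $Q=v/g$. When the pairs attached to a set of types lie in a finite-dimensional space, the \emph{dimension} of the set is defined as that of their Zariski closure in the complexified space. This number is an upper bound for the topological dimension of the set of pairs.

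\section{Assumptions}\label{sec:3}

The following conditions are imposed on the model and the estimator.

\begin{enumerate}[label=A\arabic*]\setlength\itemsep{0em}
\item\label{ass:1} The density $f_0$ is positive and continuous on an open interval and vanishes outside it.

\item\label{ass:2} The model is differentiable in quadratic mean at $\bb{\theta}_0$. Its score is written $\bb{s}\{F_0(x)\}$, where $s_1,\ldots,s_p\in L_0^2$.

\item\label{ass:3} There exist $\ell_1,\ldots,\ell_p\in L_0^2$ with $\int_0^1\bb{\ell}\bb{s}^\top=\Id_{p\times p}$ such that, under $\mathcal{H}_0$, the $\Theta$-valued estimator $\hat{\bb{\theta}}_n$ satisfies
\[
\sqrt n\,(\hat{\bb{\theta}}_n-\bb{\theta}_0)=\frac1{\sqrt n}\sum_{i=1}^n\bb{\ell}\{F_0(X_i)\}+o_\PP(1).
\]
\end{enumerate}

These conditions concern only the point $\bb{\theta}_0$, and the support may move with the parameter. Assumption~\ref{ass:3} says that the estimator is asymptotically linear and regular. It covers maximum likelihood, moment and quantile estimators under their usual conditions, and it implies that the information matrix $I=\int_0^1\bb{s}\bb{s}^\top$ is invertible. The estimator is called \emph{efficient} if $\bb{\ell}=I^{-1}\bb{s}$.

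A restriction of this kind is needed. An estimator with $\bb{\ell}=\bb{0}$, or an efficient estimator computed from half of the sample \cite{Durbin76}, gives the same limit laws as if $\bb{\theta}_0$ were known.

\section{Dependence of the limit laws on the shape}\label{sec:4}

Let $V$ be the span of $s_1,\ldots,s_p$, and define two operators on $L_0^2$ by
\[
\Pi\varphi=\varphi-\sum_{j=1}^p\langle\varphi,s_j\rangle\,\ell_j,\quad C=\Pi^*\Pi.
\]
A local alternative in the direction $a\in L_0^2$ is a sequence of densities $f_n$ such that $\sqrt n\,(f_n^{1/2}-f_0^{1/2})\to(a\circ F_0)f_0^{1/2}/2$ in $L^2(\R)$. Part (a) of the next statement is the form taken here by the limit theorems of \cite{Randles,DGO}.

\begin{prp}\label{prp:1}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold.
\begin{enumerate}[label=\upshape(\alph*)]\setlength\itemsep{0em}
\item For every kernel and every local alternative in the direction $a$, including $\mathcal{H}_0$ with $a=0$, one has
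\[
\sqrt n\,\bb{U}_n(\hat{\bb{\theta}}_n)\rightsquigarrow\mathcal{N}_d(\bb{M},\Sigma),\quad M_i=\nu\,\langle\Pi h_i^{(1)},a\rangle,\quad\Sigma_{ij}=\nu^2\langle Ch_i^{(1)},h_j^{(1)}\rangle.
\]
\item The range of $\Id-C$ contains $V$ and has dimension at most $2p$. It equals $V$ if the estimator is efficient.
\end{enumerate}
\end{prp}

Kernels of degree one are dense in $L_0^2$, so knowing $\Sigma$ for all kernels is equivalent to knowing $C$. For this reason, $C$ is called the \emph{null limit law}. It also encodes the covariance function of the empirical process with estimated parameters \cite{Durbin}.

Let $\mathcal{T}(C)$ be the set of the types of all distributions $F_0$ for which some model and some estimator satisfying Assumptions~\ref{ass:1}--\ref{ass:3} produce $C$. The model and the estimator may differ from one type to another. Set
\[
N=\mathrm{rank}(\Id-C),
\]
so that $p\le N\le2p$, with $N=p$ for efficient estimators.

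\begin{thm}\label{thm:1}
Let $C$ be a null limit law. The types in $\mathcal{T}(C)$ whose density is positive and real-analytic on some half-line $(x_0,\infty)$ have at most $4^{N-1}$ different right tails, and likewise for left tails. In particular, $\mathcal{T}(C)$ contains at most $2\times4^{N-1}$ analytic types with unbounded support.
\end{thm}

\begin{thm}\label{thm:2}
Let $C$ be a null limit law.
\begin{enumerate}[label=\upshape(\alph*)]\setlength\itemsep{0em}
\item The analytic types in $\mathcal{T}(C)$ form a set of dimension at most $1$.
\item The whole set $\mathcal{T}(C)$ has dimension at most $(N-1)/2$. If $C$ arises from an efficient estimator of $p$ parameters, the dimension is at most $\lfloor(p-1)/2\rfloor$, and this value is attained for every $p\ge2$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:1}\upshape
Normalizing by an estimate of $\Sigma$, as in \cite{DGO}, gives a chi-square null limit but does not remove the shape from the local power. Indeed, $\bb{M}$ vanishes for all kernels if and only if $\Pi^*a=a-\sum_j\langle a,\ell_j\rangle s_j=0$, i.e., if and only if $a\in V$. The local power functions of these tests therefore determine $V$. The proofs of the upper bounds use only the fact that the location and scale scores lie in a given space of dimension $N$. Hence the bounds hold with $N=p$ for types that share all local power functions, whether or not the estimators are efficient.
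\end{rem}

These theorems translate into bounds on the number of entries in a table. Consider a location-scale family with $k\ge1$ shape parameters $\bb{\lambda}$ ranging over a nonempty open set $\mathcal{S}\subseteq\R^k$. Call the family \emph{proper} if its density at $(\mu,\sigma)=(0,1)$ is continuous in $(x,\bb{\lambda})$ and if distinct values of $\bb{\lambda}$ give distinct types.

\begin{cor}\label{cor:1}
In a proper family, let $\mu$, $\sigma$ and any subset of the shape parameters be estimated. Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold at $(0,1,\bb{\lambda})$ for every $\bb{\lambda}\in\mathcal{S}$, and that the null limit law at this point is a function of $\tau(\bb{\lambda})$ for some continuous map $\tau:\mathcal{S}\to\R^q$. Then
\begin{enumerate}[label=\upshape(\alph*)]\setlength\itemsep{0em}
\item $q\ge k$ if the types are analytic and have unbounded support;
\item $q\ge k-1$ if the types are analytic;
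\item $q\ge\lfloor k/2\rfloor$ if the estimator is efficient.
\end{enumerate}
Each bound is attained for every $k$.
\end{cor}

\section{Examples}\label{sec:5}

The first example illustrates Theorem~\ref{thm:1}. The other two establish sharpness, and their proofs are given in Section~\ref{sec:7}.

\subsection{Example~1: The asymmetric power distribution}

This family, used in \cite{DGO}, has an asymmetry parameter $\theta_1\in(0,1)$ and an exponent $\theta_2$. To the right of its mode $\mu$, its density is
\[
\frac{1-\theta_1}{c\,\Gamma(1+1/\theta_2)}\exp\left\{-\left(\frac{x-\mu}{c}\right)^{\theta_2}\right\}
\]
for some $c>0$. If $\theta_2>1$, the logarithmic derivative of this expression on any half-line determines $\theta_2$, $\mu$ and $c$, and the constant factor then determines $\theta_1$. Distinct pairs $(\theta_1,\theta_2)$ thus have distinct right tails. By Theorem~\ref{thm:1}, only finitely many pairs with $\theta_2>1$ can share a null limit law. Consequently, the dependence on the exponent seen in \cite{DGO} cannot be removed for all kernels by changing the regular estimator or by estimating additional parameters.

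\subsection{Example~2: Spline families whose coefficients disappear}

Let $Y$ have density $w$, and consider the distribution of
\begin{equation}\label{eq:spline}
X=\mu+\sigma\int_0^Y\frac{\rd y}{\psi(y)^2},\quad\psi(y)=1+a_0y+\sum_{j=1}^ba_j(y-z_j)_+,
\end{equation}
where $z_1<\cdots<z_b$. The map from $Y$ to $X$ is continuously differentiable and is a M\"obius transformation between consecutive knots. Such maps are known as linear rational splines \cite{FK}. Two versions are of interest.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item Let $b,r\ge0$ and $w(y)\propto y^3(1-y)^3\exp(c_1y^2+\cdots+c_ry^{r+1})$ on $(0,1)$. The knots lie in $(0,1)$, and $a_0,\ldots,a_b>0$. The shape $(\bb{a},\bb{z},\bb{c})$ has $k=2b+1+r$ components.
\item Let $b\ge2$ and let $Y$ be standard normal. Take $a_0=0$, $a_1,\ldots,a_{b-1}>0$ and $a_b=-(a_1+\cdots+a_{b-1})$. The shape $(a_1,\ldots,a_{b-1},\bb{z})$ has $k=2b-1$ components.
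\end{enumerate}

\begin{prp}\label{prp:2}
Every shape in version {\upshape(b)}, and every shape with $\bb{c}=\bb{0}$ in version {\upshape(a)}, has a neighborhood $\mathcal{S}$ on which the family \eqref{eq:spline} is proper and admits an efficient estimator of all its $p=k+2$ parameters, with Assumptions~\ref{ass:1}--\ref{ass:3} satisfied everywhere. The corresponding null limit law does not depend on $\mu$, $\sigma$ or $\bb{a}$.
\end{prp}

In version (a), $b+1$ shape parameters disappear and $q=b+r$ remain. The choice $b=0$ gives analytic types with $q=k-1$. The choices $r\in\{0,1\}$ give $q=\lfloor k/2\rfloor$ and $b+1=\lfloor(p-1)/2\rfloor$. Version (b) shows that the phenomenon is not caused by a moving support: its densities are continuous and positive on $\R$, they have Gaussian tails, and $b-1$ shape parameters disappear.

\subsection{Example~3: Exponentially many analytic shapes with one limit law}

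\begin{prp}\label{prp:3}
For every integer $m\ge2$, there is a null limit law, arising from efficient estimation of $p=2m+1$ parameters, which is shared by at least $\frac1m\binom{2m-2}{m-1}$ analytic types with unbounded support.
\end{prp}

This Catalan number is of order $2^p/p^{3/2}$. Exponential growth of the bound in Theorem~\ref{thm:1} is therefore necessary, although the base $4$ is not claimed to be optimal.

\section{Discussion}\label{sec:6}

For analytic families with unbounded support, the results above show that the reduction of David and Johnson cannot be carried further by any regular asymptotically linear estimator. They also measure exactly what can be gained with bounded supports and, for efficient estimators, with non-analytic densities. Three restrictions should be kept in mind.

First, the theorems concern all kernels at once. They do not exclude that the limit of one particular statistic is constant along a set of shapes.

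Second, both location and scale must be estimated, since the key identity links their two scores. Families with only one of these parameters are not covered, and neither are multivariate observations.

Third, sharpness in Theorem~\ref{thm:2}(b) is established only for efficient estimators. It remains open whether inefficient estimators can remove substantially more than half of the shape parameters from the null limit law of a non-analytic family. By Remark~\ref{rem:1}, they cannot remove that many from the local power functions.

\section{Proofs of the main results}\label{sec:7}

The Wronskian of two functions is denoted by $[\xi,\eta]=\xi\eta'-\eta\xi'$.

\begin{proof}[\bf Proof of Proposition~\ref{prp:1}]
Set $\bb{\xi}(u)=\int_0^u\bb{s}$. Differentiability in quadratic mean implies that $\bb{\theta}\mapsto f(\cdot\nvert\bb{\theta})$ is differentiable in $L^1$. Hence, uniformly in $x$,
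\begin{equation}\label{eq:expansion}
F(x\nvert\bb{\theta})=F_0(x)+(\bb{\theta}-\bb{\theta}_0)^\top\bb{\xi}\{F_0(x)\}+o(\|\bb{\theta}-\bb{\theta}_0\|).
\end{equation}
The gradient of $\bb{h}$ is uniformly continuous and $\bb{\xi}$ is bounded. The mean value theorem and the law of large numbers for $U$-statistics thus give, under $\mathcal{H}_0$,
\[
\bb{U}_n(\hat{\bb{\theta}}_n)=\bb{U}_n(\bb{\theta}_0)+\nu\left\{\int_0^1(\bb{h}^{(1)})'\,\bb{\xi}^\top\right\}(\hat{\bb{\theta}}_n-\bb{\theta}_0)+o_\PP(n^{-1/2}).
\]
As $\bb{\xi}(0)=\bb{\xi}(1)=\bb{0}$, the integral equals $-\int_0^1\bb{h}^{(1)}\bb{s}^\top$. Hoeffding's projection and Assumption~\ref{ass:3} now yield
\[
\sqrt n\,\bb{U}_n(\hat{\bb{\theta}}_n)=\frac\nu{\sqrt n}\sum_{i=1}^n(\Pi\bb{h}^{(1)})\{F_0(X_i)\}+o_\PP(1),
\]
where $\Pi$ acts on each component. Part (a) follows from the central limit theorem and Le Cam's third lemma \cite[Chapters~6 and~7]{vdV}.

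For part (b), note that $\Id-C$ is self-adjoint and that its range lies in the span of the $s_j$ and $\ell_j$. It is thus enough to prove that $C\varphi=\varphi$ implies $\varphi\perp V$. By Assumption~\ref{ass:3}, $\Pi\ell_j=0$, so $\langle\varphi,\ell_j\rangle=\langle\Pi\varphi,\Pi\ell_j\rangle=0$ for all $j$. Therefore,
\[
\|\varphi\|^2=\|\Pi\varphi\|^2=\|\varphi\|^2+\Big\|\sum_j\langle\varphi,s_j\rangle\ell_j\Big\|^2.
\]
The $\ell_j$ are linearly independent, and hence $\varphi\perp V$. For an efficient estimator, $C=\Pi$ is the orthogonal projection onto $V^\perp$.
\end{proof}

The following consequence is used in both theorems. Let $\mathcal{E}$ be the complex span of the functions $u\mapsto\int_0^u\varphi$, where $\varphi$ runs through the range of $\Id-C$. This is an $N$-dimensional space of absolutely continuous functions. If $Q_0$ is the quantile function of $F_0$, then \eqref{eq:expansion} shows that the location and scale components of $\bb{\xi}$ are $-f_0\circ Q_0$ and $-(Q_0-\mu_0)(f_0\circ Q_0)/\sigma_0$. They span the same plane as the functions in \eqref{eq:pair}. Moreover, $[g,v]=g^2Q'=g$ almost everywhere. By Proposition~\ref{prp:1}(b), every type in $\mathcal{T}(C)$ therefore satisfies
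\begin{equation}\label{eq:key}
g,v\in\mathcal{E},\quad[g,v]=g,\quad g(1/2)=1,\quad v(1/2)=0,
\end{equation}
as well as $g>0$ on $(0,1)$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:1}]
For each type under consideration, $g$ and $v$ are real-analytic on an interval ending at $1$. The span of all these functions is generated by finitely many of them, so its members are analytic on a common interval $J=(z,1)$. Let $E$ be the space of their restrictions to $J$, whose dimension is at most $N$.

Fix $u_0\in J$ and replace each pair by $(g/g(u_0),\,v-Q(u_0)g)$. This changes $Q=v/g$ by an increasing affine map and produces a point of the variety $\mathcal{Z}$ of Lemma~\ref{lem:1}. Two types producing the same point have the same right tail. Since $Q(u)\to\infty$ as $u\to1$, Lemma~\ref{lem:1}(b) shows that at most $4^{N-1}$ points occur.

Left tails are treated symmetrically. The quantile function of an analytic type is analytic on $(0,1)$, so such a type is determined by any unbounded tail. This gives the last assertion.
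\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:2}]
Part (a) follows from Lemma~\ref{lem:1}(a), applied with $J=(0,1)$ and $u_0=1/2$ to the span of the pairs of the analytic types in $\mathcal{T}(C)$.

For part (b), let $\mathcal{C}$ be an irreducible component, of dimension $m$, of the Zariski closure of the pairs attached to $\mathcal{T}(C)$. The conditions \eqref{eq:key} are polynomial in $(g,v)$, so they hold throughout $\mathcal{C}$.

The first step is to exclude simple zeros. Let $u\in(0,1)$ be a point at which all members of $\mathcal{E}$ are differentiable; almost every point has this property. Suppose that $(g,v)\in\mathcal{C}$, $g(u)=0$ and $g'(u)\ne0$. Then $g$ has no zero on some interval $(u,u+\varepsilon)$, on which $(v/g)'=1/g$. Integration gives
\[
v(t)=\{1+o(1)\}\,(t-u)\ln(t-u)\quad\text{as }t\downarrow u,
\]
which contradicts the differentiability of $v$ at $u$. Thus $g(u)=0$ implies $g'(u)=0$.

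Next, choose $[\alpha,\beta]\subset(0,1)$ containing $1/2$ and so large that restriction to $[\alpha,\beta]$ is injective on $\mathcal{E}$. The pairs in $\mathcal{C}$ for which $g$ has no zero on $[\alpha,\beta]$ form a Euclidean open set, which is nonempty because $\mathcal{C}$ contains the pair of a type. On this set, $v=g\int_{1/2}^{\cdot}1/g$ on $[\alpha,\beta]$, so the rational map $(g,v)\mapsto g/g(\alpha)$ is injective there. The image of $\mathcal{C}\cap\{g(\alpha)\ne0\}$ consequently contains an irreducible variety $\mathcal{A}$ of dimension $m$ which is open in the closure of that image. The preimage of $\mathcal{A}$ is dense in $\mathcal{C}$ for the Euclidean topology, so $\mathcal{A}$ contains a function without zeros on $[\alpha,\beta]$. Lemma~\ref{lem:2} now gives $N\ge2m+1$.

Attainment is trivial for $p=2$. For $p\ge3$, it follows from Proposition~\ref{prp:2}, version (a), with $p=2b+3+r$ and $r\in\{0,1\}$. Indeed, the $b+1$ components of $\bb{a}$ parametrize, continuously and injectively, a set of types with a common null limit law.
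\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:1}]
Restrict $\tau$ to a closed ball in $\mathcal{S}$. Each fiber is then compact, and its types share a null limit law. By Scheff\'e's lemma and Assumption~\ref{ass:1}, the values $g(u)$ and $v(u)$ are continuous in $\bb{\lambda}$. The map $\bb{\lambda}\mapsto(g,v)$ is therefore a continuous injection of the fiber into the finite-dimensional space $\mathcal{E}\times\mathcal{E}$, and hence a homeomorphism onto its image.

By Theorems~\ref{thm:1} and~\ref{thm:2}, the fibers have topological dimension at most $m$, where $m=0$ in case (a), $m=1$ in case (b), and $m=\lfloor(k+1)/2\rfloor$ in case (c), since $p\le k+2$. A continuous map from a compact metric space to $\R^q$ can have all its fibers of dimension at most $m$ only if the space has dimension at most $q+m$ \cite[Theorem~VI~7]{HW}. Thus $k\le q+m$.

The identity map attains bound (a), and Proposition~\ref{prp:2} shows that bounds (b) and (c) are attained.
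\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:2}]
In version (a), extend $\psi$ as a constant on each side of $[0,1]$, and extend $w$ by zero. In both versions, $H(y)=\mu+\sigma\int_0^y\psi^{-2}$ is an increasing diffeomorphism of $\R$ which is continuously differentiable in $(y,\bb{\theta})$, and
\[
f(x\nvert\bb{\theta})^{1/2}=\sigma^{-1/2}\psi(y)\,w(y)^{1/2},\quad y=H^{-1}(x).
\]
This expression is jointly continuous. Locally in $\bb{\theta}$, it is Lipschitz with a constant that is square integrable in $x$. At any given $\bb{\theta}$, it is continuously differentiable for all but finitely many $x$. By dominated convergence, $\bb{\theta}\mapsto f(\cdot\nvert\bb{\theta})^{1/2}$ is continuously differentiable in $L^2$. Assumptions~\ref{ass:1} and~\ref{ass:2} follow.

If $t$ is a parameter other than the $c_i$, then $\partial_tF(x\nvert\bb{\theta})=-w(y)\zeta_t(y)$ with $\zeta_t=\partial_tH/H'$. The corresponding score is $-(w\zeta_t)'(Y)/w(Y)$. One has $\zeta_\mu=\psi^2/\sigma$ and, for $t\ne\mu$,
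\begin{equation}\label{eq:zeta}
\zeta_t(y)=-2\psi(y)^2\int_0^y\chi_t\,\psi^{-3},
\end{equation}
where $\chi_\sigma=-\psi/(2\sigma)$ and $\chi_t=\partial_t\psi$ otherwise. In version (a), the $\chi_t$ are nonzero multiples of $\psi$, $y$, $(y-z_j)_+$ and the indicators of $\{y>z_j\}$. In version (b), $y$ is omitted and the $(y-z_j)_+$ are replaced by $(y-z_j)_+-(y-z_b)_+$ for $j<b$. In both cases the $\chi_t$ are linearly independent. Differentiating $\zeta_t/\psi^2$ shows that the $\zeta_t$, including $\zeta_\mu$, are linearly independent too.

On each interval cut out by the knots, $\psi$ and $\chi_t$ are affine. If $\psi$ is not constant there, the integral in \eqref{eq:zeta} is a linear combination of $1$, $\psi^{-1}$ and $\psi^{-2}$, so $\zeta_t$ is quadratic. The function $\psi$ is constant only on the two unbounded intervals of version (b), where $\chi_t$ is constant and $\zeta_t$ is affine. Hence every $\zeta_t$ belongs to the space of continuous piecewise quadratic functions with knots $\bb{z}$, required in version (b) to be affine on the unbounded intervals. This space has dimension $2b+3$ in version (a) and $2b+1$ in version (b), which is the number of functions $\zeta_t$. They therefore form a basis of it.

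The remaining scores are $Y^{i+1}-\EE(Y^{i+1})$ for $i\in\{1,\ldots,r\}$. The probability integral transform of $X$ equals that of $Y$, and so $V$ depends only on $\bb{z}$ and $\bb{c}$.

To check that the information matrix is invertible at $\bb{c}=\bb{0}$, suppose that $(w\zeta)'=wP$, where $\zeta$ is in the above spline space and $P$ is a combination of the remaining scores. If $P=0$, then $w\zeta$ is constant and tends to zero at the endpoints, so $\zeta=0$. This settles version (b). In version (a), $\zeta$ is analytic on $(0,1)$ and is thus a single quadratic. Since
\[
P=\zeta'+3\zeta\,\frac{1-2y}{y(1-y)}
\]
is bounded, $\zeta$ is a multiple of $y(1-y)$ and $P$ has degree at most one. This forces $P=0$.

By continuity, the information matrix is invertible on a neighborhood, and the parametrization is locally injective. If two shapes close to the given one have the same type, a comparison of quartiles shows that the affine map between them is close to the identity, so the two shapes coincide. The family is therefore proper on a small neighborhood $\mathcal{S}$. An identifiable model which is continuously differentiable in quadratic mean with invertible information admits an estimator that is efficient at every point \cite[Section~2.5]{BKRW}. For such an estimator, $C$ is the orthogonal projection onto $V^\perp$.
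\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prp:3}]
Choose $2m-2$ real points outside $[0,1]$ and in general position, and let $\Omega$ be the monic polynomial with these roots. Modulo left composition with M\"obius transformations, exactly $\frac1m\binom{2m-2}{m-1}$ rational functions of degree $m$ have these critical points \cite{Goldberg}. Each class contains a real function \cite{EG}.

In each class, choose a real $R=A/B$ which tends to $+\infty$ as $y\uparrow1$. This pole is simple, so there is $y_0<1$ such that every $1/R$ is a diffeomorphism on a neighborhood of $[y_0,1]$. Let $Y$ have density $w(y)\propto(y-y_0)^3(1-y)^3$ on $(y_0,1)$. The variables $R(Y)$ have distinct analytic types with unbounded support.

As $A'B-AB'$ is a constant multiple of $\Omega$, both $1/R'$ and $R/R'$ belong to the $p$-dimensional space $\mathcal{P}=\{P/\Omega:\deg P\le2m\}$, which is the same for all $R$. Complete them to a basis with $\zeta_1,\ldots,\zeta_{p-2}$, and consider the model
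\[
X=\mu+\sigma R\Big\{Y+\sum_j\kappa_j\zeta_j(Y)\Big\}
\]
near $\bb{\theta}_0=(0,1,\bb{0})$. Using the local inverse of $1/R$, one can write $X=R\{H(Y)\}$, where $H$ is increasing and smooth in $(y,\bb{\theta})$. At $\bb{\theta}_0$, the map $H$ is the identity and its derivatives in $\bb{\theta}$ are the chosen basis of $\mathcal{P}$.

Since $R$ is one-to-one near $[y_0,1]$, the model is equivalent to that of $H(Y)$. As in the previous proof, it is continuously differentiable in quadratic mean and admits an efficient estimator near $\bb{\theta}_0$. Its scores at $\bb{\theta}_0$ span $\{-(w\zeta)'(Y)/w(Y):\zeta\in\mathcal{P}\}$. Hence $V$ and $C$ do not depend on $R$.
\end{proof}

\appendix

\section{Technical lemmas}\label{app:A}

Varieties are complex and locally closed. The basic theorems on images, dimensions of fibers and hyperplane sections are used freely \cite{Mumford}, as is the Euclidean density of nonempty Zariski-open subsets of an irreducible variety. Two further results are needed.
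\begin{itemize}\setlength\itemsep{0em}
\item If an algebraic subset of $\mathbb{C}^n$ is defined by equations of degree at most $2$, the degrees of its irreducible components sum to at most $2^n$ \cite[Proposition~2.3]{HS}.
\item The nowhere vanishing regular functions on an irreducible variety form, modulo constants, a finitely generated and hence countable group \cite{Rosenlicht}.
\end{itemize}
Evaluation of a function and of its derivative at $u$ are denoted by $\delta_u$ and $\delta_u'$.

\begin{lem}\label{lem:1}
Let $E$ be a complex vector space of dimension $N\ge1$, consisting of real-analytic functions on an open interval $J$. For $u_0\in J$, set
\[
\mathcal{Z}=\{(g,v)\in E^2:[g,v]=g,\ g(u_0)=1,\ v(u_0)=0\}.
\]
\begin{enumerate}[label=\upshape(\alph*)]\setlength\itemsep{0em}
\item The variety $\mathcal{Z}$ has dimension at most $1$.
\item At most $4^{N-1}$ points of $\mathcal{Z}$ satisfy $|v/g|\to\infty$ at a given endpoint of $J$.
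\end{enumerate}
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:1}]
Let $\mathcal{Y}$ be the set of planes $\Lambda\subseteq E$ such that $[\Lambda,\Lambda]\subseteq\Lambda$. It is a closed subvariety of the Grassmannian, and so it is projective. Analytic functions with zero Wronskian are linearly dependent. Hence $[\Lambda,\Lambda]$ is a line, spanned by some $g_\Lambda$. There is also $v_\Lambda\in\Lambda$ with $[g_\Lambda,v_\Lambda]=g_\Lambda$, and this equation determines $v_\Lambda$ in $E$ modulo $g_\Lambda$.

It follows that $\Lambda\mapsto[\Lambda,\Lambda]$ is an injective morphism from $\mathcal{Y}$ to the projective space of $E$. Similarly, $(g,v)\mapsto\mathrm{span}(g,v)$ is an injective morphism from $\mathcal{Z}$ to $\mathcal{Y}$.

Suppose that $g_\Lambda$ has a zero of order $j\ge1$ at $u\in J$. The meromorphic function $v_\Lambda/g_\Lambda$ has derivative $1/g_\Lambda$, so $j\ge2$ and $v_\Lambda/g_\Lambda$ has a pole of order $j-1$. Consequently,
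\begin{equation}\label{eq:zero}
g_\Lambda(u)=0\quad\Longrightarrow\quad v_\Lambda(u)=0\ \text{ and }\ |v_\Lambda(t)/g_\Lambda(t)|\to\infty\text{ as }t\to u.
\end{equation}

Now let $\mathcal{C}\subseteq\mathcal{Y}$ be closed, irreducible and of positive dimension, and let $E_{\mathcal{C}}$ be the sum of its planes. Take points $u_n\in J$ such that $\delta_{u_n}\ne0$ on $E_{\mathcal{C}}$. Fix a norm on the dual of $E_{\mathcal{C}}$ and pass to a subsequence along which $\delta_{u_n}/\|\delta_{u_n}\|$ converges to a functional $e\ne0$. For $\Lambda\in\mathcal{C}$, the sequence $v_\Lambda(u_n)/\|\delta_{u_n}\|$ is bounded, and therefore
\begin{equation}\label{eq:limit}
|v_\Lambda(u_n)/g_\Lambda(u_n)|\to\infty\quad\Longrightarrow\quad e(g_\Lambda)=0.
\end{equation}
The main step is to prove that
\begin{equation}\label{eq:claim}
e(g_\Lambda)\ne0\quad\text{for some }\Lambda\in\mathcal{C}.
\end{equation}

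The lines $[\Lambda,\Lambda]$, $\Lambda\in\mathcal{C}$, form a projective variety of positive dimension, which meets every hyperplane. Thus there is $\Lambda_n\in\mathcal{C}$ with $g_{\Lambda_n}(u_n)=0$. By \eqref{eq:zero}, $\delta_{u_n}$ vanishes on all of $\Lambda_n$. By compactness, $e$ vanishes on some plane $\Lambda_\infty\in\mathcal{C}$.

If \eqref{eq:claim} failed, $\Lambda\mapsto e(v_\Lambda)$ would be well defined on $\mathcal{C}$. It would also be regular: for a local frame $\xi,\eta$ with $[\xi,\eta]=c_1\xi+c_2\eta$, one can take $v_\Lambda=\eta/c_1$ where $c_1\ne0$ and $v_\Lambda=-\xi/c_2$ where $c_2\ne0$. A regular function on an irreducible projective variety is constant, and this one vanishes at $\Lambda_\infty$. Then $e$ would vanish on $E_{\mathcal{C}}$, which is a contradiction. This proves \eqref{eq:claim}.

If $\mathcal{Y}$ had dimension at least $2$, the hyperplane section $\{\Lambda\in\mathcal{Y}:g_\Lambda(u_0)=0\}$ would have a component $\mathcal{C}$ of positive dimension. Choose $u_n\to u_0$ with $u_n\ne u_0$, which is possible because zeros of analytic functions are isolated. Then \eqref{eq:zero} and \eqref{eq:limit} contradict \eqref{eq:claim}. Part (a) follows.

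For part (b), note that $\mathcal{Z}$, if nonempty, is defined by equations of degree at most $2$ in an affine space of dimension $2N-2$. Its components are points and curves, whose degrees sum to at most $4^{N-1}$. Consider one of the curves, let $\mathcal{C}$ be the closure of its image in $\mathcal{Y}$, and let $u_n$ tend to the given endpoint. By \eqref{eq:limit}, the points to be counted satisfy the linear equation $e(g)=0$. By \eqref{eq:claim} and density, this equation does not hold on the whole curve. The number of such points on the curve is therefore at most its degree, and summing over the components completes the proof.
\end{proof}

The second lemma requires no analyticity. It says that a family of functions without simple zeros needs two linear dimensions for each of its parameters.

\begin{lem}\label{lem:2}
Let $\mathcal{A}$ be an irreducible variety of dimension $m$ in a finite-dimensional complex space of absolutely continuous functions on $[\alpha,\beta]$. Suppose that
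\begin{enumerate}[label=\upshape(\roman*)]\setlength\itemsep{0em}
\item $g(\alpha)=1$ for all $g\in\mathcal{A}$;
\item some member of $\mathcal{A}$ has no zero;
\item for almost every $u$, each $g\in\mathcal{A}$ with $g(u)=0$ satisfies $g'(u)=0$.
\end{enumerate}
Then the linear span $L$ of $\mathcal{A}$ has dimension at least $2m+1$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:2}]
The first step is to prove the conclusion when (i) and (ii) are replaced by the following condition on some $z\in[\alpha,\beta)$:
\begin{enumerate}[label=($*$)]
\item all members of $\mathcal{A}$ agree on $[\alpha,z]$, their common value at $z$ is nonzero, and no two of them agree on an interval $[\alpha,t]$ with $t>z$.
\end{enumerate}
One proceeds by induction on $m$, the case $m=0$ being clear. If $m\ge1$, take distinct $g_1,g_2\in\mathcal{A}$. Their ratio is absolutely continuous and non-constant on every sufficiently short interval $[z,t]$. Hence there is a set $D$ of positive measure on which all members of $L$ are differentiable, (iii) holds, and $[g_1,g_2]\ne0$. For $u\in D$, the functionals $\delta_u$ and $\delta_u'$ are linearly independent on $L$.

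Up to scalars, only countably many linear functionals $e$ on $L$ have no zero on $\mathcal{A}$. Fix one of them. The function $e(g_2)g_1-e(g_1)g_2$ vanishes on the set of points $u$ at which $\delta_u$ is a multiple of $e$. Its derivative then vanishes almost everywhere on that set, and so does $[g_1,g_2]$. This set therefore meets $D$ in a null set. It follows that $\delta_u$ has a zero on $\mathcal{A}$ for some $u\in D$.

The zero set of $\delta_u$ in $\mathcal{A}$ has an irreducible component $\mathcal{A}'$ of dimension $m-1$, which again satisfies ($*$) and (iii). By (iii), both $\delta_u$ and $\delta_u'$ vanish on $\mathcal{A}'$. The induction hypothesis gives $\dim L-2\ge2(m-1)+1$, which completes the first step.

The general case is proved by induction on $\dim L$. If $\dim L=1$, then $m=0$ by (i). Otherwise, let $L_t$ be the subspace of functions in $L$ that vanish on $[\alpha,t]$. These subspaces decrease, with $L_\alpha\ne\{0\}$ and $L_\beta=\{0\}$. Put $z=\sup\{t:L_t\ne\{0\}\}$. By continuity and finite dimensionality, $L_z\ne\{0\}$. Hence $z<\beta$, and $L_t=\{0\}$ for all $t>z$.

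Let $\rho$ denote restriction to $[\alpha,z]$. The set $\rho(\mathcal{A})$ contains a dense open subset $\mathcal{A}_1$ of its closure, of dimension $m_1$, say. This variety inherits (i) and (iii). It also inherits (ii), because its preimage is dense in $\mathcal{A}$ for the Euclidean topology and having no zero is an open condition. Since $\dim\rho(L)<\dim L$, the induction hypothesis gives
\[
\dim\rho(L)\ge2m_1+1.
\]
This inequality is trivial when $z=\alpha$.

Finally, let $g\in\mathcal{A}$ have no zero. The fiber of $\rho$ in $\mathcal{A}$ through $g$ has an irreducible component of dimension at least $m-m_1$. This component satisfies ($*$) and (iii), and its span is contained in $\mathbb{C}g+L_z$. By the first step, $\dim L_z\ge2(m-m_1)$. Therefore, $\dim L=\dim\rho(L)+\dim L_z\ge2m+1$.
\end{proof}

\end{document}
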